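\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry,natbib,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The critical radius of Bayesian robustness to likelihood distortion in regular multi-parameter models}
\author{Claude}
\date{Autonomous unpublished manuscript}
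\maketitle

\begin{abstract}
A distortion perturbs a parametric model by composing all its distribution functions with one map $h$ of the unit interval. We determine when the posterior is stable over a whole neighbourhood of distortions on which no smoothness is imposed, for $n$ continuous real observations and $k$ parameters. For a compactly supported prior and a sample in general position, $L^p$ neighbourhoods of $h'$ give Lipschitz stability if $n\le kp$, and uninformative bounds at every radius if $n>kp$. The main result concerns the density ratio class $\sup h'/\inf h'\le e^{\varepsilon}$. In one-parameter location models, the posterior is stable in total variation only if $n\varepsilon\to0$. In correctly specified regular models with $k\ge2$, under analyticity and non-degeneracy conditions met by the normal, lognormal and gamma families, there is instead a sharp transition when $n\varepsilon$ crosses Schwarz's penalty $(k/2)\log n$. Below it, all distorted posteriors merge with the original one. Above it, for $\varepsilon\to0$, the points on which the posterior can be made to collapse asymptotically fill an ellipsoid of squared Fisher radius $2\varepsilon-(k\log n)/n$. Local sensitivity measures of any fixed order remain negligible across the transition.
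\end{abstract}

\section{Introduction}
\label{sec:intro}
\subsection{Background and contributions}
A Bayesian analysis is robust if its conclusions survive plausible changes of its inputs. Global analysis lets an input vary in a class, such as the density ratio class of \cite{derobertis}, and reports the resulting range of conclusions. Local analysis replaces the range by a derivative; see \cite{gustafson}.

Both approaches are far better understood for the prior than for the likelihood. \cite{lavine} computed posterior bounds over classes of sampling distributions, but such analyses remain rare \citep{jewson}. Lipschitz bounds w.r.t.\ the log-likelihood of the whole sample are given by \cite{sprungk} and \cite{cvetkovic}, and a computable global measure by \cite{odnoblyudova}. On the negative side, \cite{owhadi} show that, for finely resolved data, arbitrarily small total variation perturbations of a model can produce any posterior conclusion. Their perturbations may change freely with the parameter. They ask for the missing stability condition under which Bayesian inference can be trusted.

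\cite{dinoia} propose a more structured perturbation, previously applied to priors by \cite{arias}: each distribution function $F_\theta$ is replaced by $h\circ F_\theta$, with the same $h$ for all $\theta$. In a location--scale model this is precisely a change of the error distribution. They express the derivative of a posterior expectation along a path of distortions as a posterior covariance, and they leave global robustness and higher-order sensitivity open.

We address both questions for neighbourhoods that restrict only the size of the distortion, and we obtain sharp stability conditions. First, for a compactly supported prior and a sample in general position, the posterior is continuous w.r.t.\ the $L^p$ norm of $h'-1$ if and only if $n\le kp$ (Theorem~\ref{thm:finite}). This rules out the usual divergences and leads to the class $\sup h'\le e^\varepsilon\inf h'$. For that class an elementary bound gives stability when $n\varepsilon\to0$, and we show that the bound is exact in one-parameter location models (Proposition~\ref{prop:tanh}).

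Our main contribution is that regular models with $k\ge2$ parameters behave differently. Under correct specification, analyticity and a non-degeneracy condition, the critical radius is, to first order,
\[
\varepsilon=\frac{k\log n}{2n}
\]
(Theorem~\ref{thm:threshold}). The total distortion $n\varepsilon$ that the posterior can absorb therefore equals the penalty of \cite{schwarz}. For larger vanishing radii we find the set of attainable conclusions and the asymptotic range of posterior expectations (Theorem~\ref{thm:ellipsoid} and Corollary~\ref{cor:range}). We also show that derivatives of any fixed order miss the transition (Corollary~\ref{cor:local}).

Instability is produced by perturbing the model near the observations, as in \cite{owhadi}. The difficult part is stability, because $h'$ may oscillate at infinitely many scales and may be chosen after seeing the data. Our proof borrows from harmonic analysis: a multilinear restriction estimate in the line of \cite{bct} and \cite{bbfl}, the reduction to transversal pieces of \cite{bg}, and the stopping-time iteration of \cite{jn}.

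\subsection{Notation and setting}
Let $\mathcal X\subseteq\R$ be an open interval and let $\Theta\subseteq\R^k$ be open. The model consists of distribution functions $F_\theta$ on $\mathcal X$, with densities $f_\theta>0$, and $(x,\theta)\mapsto F_\theta(x)$ is infinitely differentiable. The prior $\Pi$ has a Lebesgue density $\pi$. The likelihood $\cL(\theta)=\prod_{i=1}^nf_\theta(x_i)$ is assumed $\Pi$-integrable, and $\Pi^n$ is the posterior.

Gradients are taken in $\theta$. We write $|\cdot|$ for both Euclidean norm and Lebesgue measure, and $|z\wedge z'|$ for the area of the parallelogram spanned by $z,z'\in\R^k$. The total variation distance is $\|P-Q\|_{\mathrm{TV}}=\sup_B|P(B)-Q(B)|$. Cubes have sides parallel to the axes.

\subsection{Organisation of the paper}
Section~\ref{sec:dist} defines the classes of distortions and the global measures. Section~\ref{sec:finite} treats a fixed sample, and Section~\ref{sec:asym} contains the main results. Section~\ref{sec:ex} checks the assumptions in standard models, and Section~\ref{sec:disc} discusses limitations and open questions. All proofs are in Appendix~\ref{sec:proofs}.

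\section{The distortion method and global robustness}
\label{sec:dist}
\begin{definition}
A distortion is a function $h(u)=\int_0^uh'(y)\,dy$, where $h'$ is a positive Borel probability density on $(0,1)$. The distorted posterior is the posterior of the model $h\circ F_\theta$, that is
\[
d\Pi^n_h(\theta)\propto\prod_{i=1}^nh'(F_\theta(x_i))\,d\Pi^n(\theta),
\]
whenever the right-hand side has finite mass.
\end{definition}

Allowing measurable $h'$ strengthens the stability results. All our instability results are obtained with $h'$ bounded and infinitely differentiable on $(0,1)$.

\begin{definition}
For $\varepsilon>0$ and $1\le p<\infty$, the divergence class and the density ratio class are
\[
\mathcal D_p(\varepsilon)=\{h:\|h'-1\|_p\le\varepsilon\},\qquad
\cR(\varepsilon)=\{h:\sup h'\le e^\varepsilon\inf h'\}.
\]
The global sensitivity over a class $\mathcal H$, and the range of a bounded measurable $g:\Theta\to\R$, are
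\[
d_n(\mathcal H)=\sup_{h\in\mathcal H}\|\Pi^n_h-\Pi^n\|_{\mathrm{TV}},\qquad
\ran_n(g,\mathcal H)=\sup_{h\in\mathcal H}\E_{\Pi^n_h}[g]-\inf_{h\in\mathcal H}\E_{\Pi^n_h}[g].
\]
\end{definition}

The density ratio of $h\circ F_\theta$ to $F_\theta$ is $h'\circ F_\theta$. Hence $\mathcal D_1$ and $\mathcal D_2$ bound the total variation and $\chi^2$ distances between the two sampling distributions, by the same amount for every $\theta$. The class $\cR(\varepsilon)$ describes selection bias with weights that depend on the quantile level and vary by a factor of at most $e^\varepsilon$.

Let $\mathcal A$ be the set of Borel functions $a:(0,1)\to[0,1]$. The members of $\cR(\varepsilon)$ are the distortions with $h'\propto e^{\varepsilon a}$ for some $a\in\mathcal A$, and for them
\begin{equation}
\label{eq:tilt}
d\Pi^n_h\propto e^{n\varepsilon S_a}\,d\Pi^n,\qquad S_a(\theta)=\frac1n\sum_{i=1}^na(F_\theta(x_i)).
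\end{equation}
We put $\bar S_a=S_a-\int_0^1a$.

\begin{definition}
Let $a\in\mathcal A$ and $h'_\alpha\propto e^{\alpha a}$. The local sensitivity of order $j\ge1$ of $g$ is
\[
\delta_n^{(j)}(a)=\frac{\partial^j}{\partial\alpha^j}\E_{\Pi^n_{h_\alpha}}[g]\Big|_{\alpha=0}.
\]
\end{definition}
For $j=1$ this is the measure $\cov_{\Pi^n}[g,nS_a]$ of \cite{dinoia}. For $j=2$ it is the curvature whose study they suggest.

\section{Global sensitivity for a fixed sample}
\label{sec:finite}
\subsection{Global sensitivity under divergence classes}
We require the sample to be in general position, in the following sense.
\begin{assumption}
\label{as:finite}
The prior density is continuous with compact support $K\subset\Theta$, and $x_1,\dots,x_n$ are distinct. For each $\theta\in K$, any $\min(n,k)$ of the vectors $\nabla F_\theta(x_i)$ are linearly independent. If $n>k$, the map $\theta\mapsto(F_\theta(x_i))_{i\le n}$ is injective on $K$.
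\end{assumption}

\begin{theorem}
\label{thm:finite}
Let Assumption~\ref{as:finite} hold and let $1\le p<\infty$.
\begin{enumerate}
\item[(i)] If $n\le kp$, there is $C<\infty$, depending on the model, the prior and the sample, such that $d_n(\mathcal D_p(\varepsilon))\le C\varepsilon$ for all $\varepsilon\le1$.
\item[(ii)] If $n>kp$ and $\pi(\theta^*)>0$, there are distortions $h_j$ with $\|h_j'-1\|_p\to0$ and $\inf h'_j\to1$ such that $\Pi^n_{h_j}$ converges weakly to the point mass at $\theta^*$.
\end{enumerate}
\end{theorem}

In case (ii), the range of a bounded continuous $g$ equals $\max_Kg-\min_Kg$ at every radius, so the data impose no restriction on the conclusion. For $\chi^2$ neighbourhoods this happens from $n=2k+1$ onwards. For total variation, Hellinger and Kullback--Leibler neighbourhoods it happens from $n=k+1$ onwards, as one sees by taking $p$ slightly larger than one.

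\subsection{Global sensitivity under the density ratio class}
The next bound is the known comparison between total variation and Hilbert's projective metric; see \cite{cohen}. It makes no use of the fact that $h$ is the same for all $\theta$, yet it is exact in location models.

\begin{proposition}
\label{prop:tanh}
In every model, $d_n(\cR(\varepsilon))\le\tanh(n\varepsilon/4)$. Equality holds for every sample if $k=1$ and $F_\theta(x)=G(y(x)-\theta)$, where $y$ is increasing and $G$ is a smooth distribution function with positive density on $\R$.
\end{proposition}

\section{Asymptotic results}
\label{sec:asym}
We now let $n\to\infty$ with a deterministic radius $\varepsilon_n$. The first assumption collects the usual ingredients of the normal approximation to a posterior; see \cite{walker}. We write $\|z\|_I^2=z^\top Iz$.

\begin{assumption}
\label{as:lik}
The observations $X_1,X_2,\dots$ are i.i.d.\ from $F_{\theta_0}$. The Fisher information $I$ at $\theta_0$ is finite and non-singular, $\|f_\theta-f_{\theta_0}\|_1=O(|\theta-\theta_0|)$, and $\pi$ is continuous and positive at $\theta_0$. There are estimators $\hat\theta_n=\theta_0+O_P(n^{-1/2})$ with the following property. For each $\gamma>0$ there are $r,c>0$ such that, with probability tending to one, $\ell_n(\theta)=\log\cL(\hat\theta_n)-\log\cL(\theta)$ satisfies
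\begin{align*}
\big|\ell_n(\theta)-\tfrac n2\|\theta-\hat\theta_n\|_I^2\big|&\le\gamma n\|\theta-\hat\theta_n\|_I^2&&\text{for all }|\theta-\theta_0|\le r,\\
\ell_n(\theta)&\ge cn&&\text{for all }|\theta-\theta_0|>r.
\end{align*}
\end{assumption}

The second assumption says that different observations respond to different directions of the parameter.

\begin{assumption}
\label{as:geom}
The dimension is $k\ge2$, and $F_{\theta_0}(x)$ and $\nabla F_{\theta_0}(x)$ are real analytic in $x$. The first two derivatives of $F_\theta(x)$ in $\theta$ are bounded for $x\in\mathcal X$ and $\theta$ near $\theta_0$. For some $\kappa>0$,
\[
\E\big[\,|\nabla F_{\theta_0}(X_1)\wedge\nabla F_{\theta_0}(X_2)|^{-\kappa}\big]<\infty .
\]
\end{assumption}

\begin{theorem}
\label{thm:threshold}
Let Assumptions~\ref{as:lik} and~\ref{as:geom} hold.
\begin{enumerate}
\item[(i)] If $\limsup n\varepsilon_n/\log n<k/2$, then $d_n(\cR(\varepsilon_n))=O_P(n^{-c})$ for some $c>0$.
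\item[(ii)] If $\liminf n\varepsilon_n/\log n>k/2$, then $d_n(\cR(\varepsilon_n))\to1$ in probability.
\end{enumerate}
\end{theorem}

Above the critical radius, the next result identifies where the posterior can be moved.

\begin{theorem}
\label{thm:ellipsoid}
Let Assumptions~\ref{as:lik} and~\ref{as:geom} hold, with $\varepsilon_n\to0$ and $\liminf n\varepsilon_n/\log n>k/2$. Put
\[
R_n=\Big(2\varepsilon_n-\frac{k\log n}{n}\Big)^{1/2},\qquad
\cE_n(\tau)=\{\theta:\|\theta-\hat\theta_n\|_I\le\tau R_n\}.
\]
Then the following limits hold in probability.
\begin{enumerate}
\item[(i)] For $\tau>1$, \ $\inf_{h\in\cR(\varepsilon_n)}\Pi^n_h(\cE_n(\tau))\to1$.
\item[(ii)] For $0\le\tau<1$, \ $\inf_{\theta^*\in\cE_n(\tau)}\sup_{h\in\cR(\varepsilon_n)}\Pi^n_h(\theta:|\theta-\theta^*|\le1/n)\to1$.
\end{enumerate}
\end{theorem}

In the two corollaries, Assumptions~\ref{as:lik} and~\ref{as:geom} are in force, and $g$ is bounded, measurable and continuously differentiable near $\theta_0$.

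\begin{corollary}
\label{cor:range}
If $\limsup n\varepsilon_n/\log n<k/2$, then $\ran_n(g,\cR(\varepsilon_n))=o_P(n^{-1/2})$. If $\varepsilon_n\to0$ and $\liminf n\varepsilon_n/\log n>k/2$, then, with $\sigma_g^2=\nabla g(\theta_0)^\top I^{-1}\nabla g(\theta_0)$,
\[
\ran_n(g,\cR(\varepsilon_n))=\big(2\sigma_g+o_P(1)\big)\Big(2\varepsilon_n-\frac{k\log n}{n}\Big)^{1/2}.
\]
\end{corollary}

\begin{corollary}
\label{cor:local}
If $n\varepsilon_n=O(\log n)$, then $\sup_{a\in\mathcal A}\varepsilon_n^j|\delta_n^{(j)}(a)|=o_P(n^{-1/2})$ for every fixed $j\ge1$.
\end{corollary}

For instance, take $\varepsilon_n=(k\log n)/n$ and $\sigma_g>0$. Every Taylor approximation of fixed order predicts a change that is negligible relative to the standard error $\sigma_gn^{-1/2}$. The actual range is asymptotic to $2\sqrt{k\log n}$ standard errors.

The constant $k/2$ has a simple origin. Raise $h'$ by the factor $e^\varepsilon$ on intervals slightly shorter than $1/n$ around the points $F_{\theta^*}(X_i)$. This multiplies the likelihood by $e^{n\varepsilon}$ on a ball of radius about $1/n$. For $\theta^*=\hat\theta_n$, that ball has posterior probability about $n^{-k/2}$. The substance of Theorems~\ref{thm:threshold} and~\ref{thm:ellipsoid} is that no distortion does appreciably better, which Proposition~\ref{prop:tanh} shows can fail when $k=1$. This is the content of the following estimate.

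\begin{theorem}
\label{thm:volume}
Let Assumptions~\ref{as:lik} and~\ref{as:geom} hold. Let $\mu_n$ be the uniform distribution on the cube $D_n$ with centre $\theta_0$ and side $n^{-1/2}\log n$. There are $C,c_0>0$ such that, for every $\gamma\in(0,1)$, with probability tending to one,
\[
\sup_{a\in\mathcal A}\int\bar S_a^2\,d\mu_n\le Cn^{-c_0},\qquad
\sup_{a\in\mathcal A}\mu_n(|\bar S_a|>\gamma)\le n^{-k/2+\gamma}.
\]
\end{theorem}

\begin{remark}
If $n\varepsilon_n^2\to0$, these results also hold when the data come from $h_n\circ F_{\theta_0}$ for deterministic $h_n\in\cR(\varepsilon_n)$. Indeed, the $\chi^2$ distance per observation is $O(\varepsilon_n^2)$, so the two laws of the sample merge in total variation.
\end{remark}

\section{Applications to standard models}
\label{sec:ex}
Assumption~\ref{as:lik} is classical and holds, in particular, in regular exponential families with a continuous positive prior density. We check the other conditions on the model.

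\begin{example}[Location--scale models]
Let $F_\theta(x)=G(z)$, with $z=(x-\theta_1)/\theta_2$ or $z=(\log x-\theta_1)/\theta_2$, where $G$ is normal, logistic, Student or extreme value. This includes the lognormal and Weibull models. Here $\nabla F_\theta(x)=-G'(z)(1,z)/\theta_2$, so distinct observations are in general position. The derivatives in Assumption~\ref{as:geom} are bounded because $(1+|z|)G'(z)$ and $(1+z^2)G''(z)$ are. The wedge product is proportional to $G'(z_1)G'(z_2)|z_1-z_2|$, which has negative moments of small order. Under Assumption~\ref{as:lik}, the critical radius is $(\log n)/n$.
\end{example}

\begin{example}[Exponential and gamma models]
The exponential model is a location model for $\log x$, so Proposition~\ref{prop:tanh} holds with equality. For the gamma model with shape $\alpha$ and, without loss of generality, unit rate, we have $\nabla F(x)=xf(x)(-q(x),1)$, where
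\[
q(x)=-\int_0^1\{\log(sx)-\psi(\alpha)\}s^{\alpha-1}e^{x(1-s)}ds=\int_1^\infty\{\log(sx)-\psi(\alpha)\}s^{\alpha-1}e^{x(1-s)}ds
\]
and $\psi$ is the digamma function. Hence $q'(x)\sim-1/(\alpha x)$ at zero and $q'(x)\sim-x^{-2}\log x$ at infinity. The analytic function $q'$ therefore has finitely many zeros, and $\int f^{1+\kappa}|q'|^{-\kappa}<\infty$ for small $\kappa$. It follows that $q(X_1)$ has a density in $L^{1+\kappa}$, so $|q(X_1)-q(X_2)|$ has negative moments of small order. So does $X_1f(X_1)$. The derivatives of $F_\theta$ are bounded by the $L^1$ norms of those of $f_\theta$, and Assumption~\ref{as:geom} holds.

Now take exponential data and $\varepsilon_n=(\log n)/(2n)$. The global sensitivity tends to one if the exponential model is fitted, and to zero if the gamma model is fitted.
\end{example}

\begin{example}[Any dimension]
Let $f_\theta(x)\propto\exp(\sum_{j=1}^k\theta_jx^j)$ on a bounded interval, with $k\ge2$. The squared wedge product is analytic on a neighbourhood of the closed square and is not identically zero. It therefore has an integrable negative power, and Assumption~\ref{as:geom} holds.
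\end{example}

\section{Discussion}
\label{sec:disc}
Under our assumptions, requiring a perturbation of the likelihood to be the same for all parameter values gives a protection that can be measured sharply. It covers $kp$ observations in $L^p$, and a total log-likelihood distortion of $(k/2)\log n$ in the density ratio class when $k\ge2$. A small local sensitivity of any fixed order does not certify robustness beyond that point.

As usual in global robustness, the extremal distortions depend on the data. They are also rough, so our instability results do not apply to classes with a fixed bound on smoothness or a shape constraint. The stability results apply to every subclass.

Several questions remain. We have not determined the behaviour when $n\varepsilon_n\sim(k/2)\log n$, nor the critical radius of one-parameter models that are not of location type. Grossly misspecified models and multivariate observations are also outside our results.

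\appendix
\section{Proofs}
\label{sec:proofs}
We repeatedly use the fact that $dQ\propto q\,dP$ implies $\|Q-P\|_{\mathrm{TV}}\le\int|q-1|\,dP$.

\subsection*{Proofs for Section~\ref{sec:finite}}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $u_i(\theta)=F_\theta(x_i)$. For $b\ge0$ and a set $T$ of $t\ge1$ indices, we claim that
\begin{equation}
\label{eq:finner}
\int\prod_{i\in T}b(u_i)\,d\Pi^n\le C\|b\|_{\max(1,t/k)}^t .
\end{equation}
If $t\le k$, the map $(u_i)_{i\in T}$ is a submersion near $K$. Since $\Pi^n$ has a bounded density supported on $K$, its image under this map has a bounded density, which gives \eqref{eq:finner}. If $t>k$, the integrand is the geometric mean of $\prod_{i\in T'}b(u_i)^{t/k}$ over the subsets $T'\subset T$ of size $k$. H\"older's inequality then reduces the claim to the case $t=k$.

For (i), expand $\prod_i\{1+(h'-1)(u_i)\}$ and apply \eqref{eq:finner} with $b=|h'-1|$. Since $n/k\le p$, this gives $\int|\prod_ih'(u_i)-1|\,d\Pi^n\le C\varepsilon$.

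For (ii), fix $q\in(p,n/k)$ and put $U^*=\{u_i(\theta^*):i\le n\}$. Let $b_s$ be smooth with values in $[0,1]$, equal to one within distance $s$ of $U^*$ and to zero beyond distance $2s$. Take $h'\propto1+Hb_s$ with $H=s^{-1/q}$. As $s\to0$, we have $\|h'-1\|_p\to0$ and $\inf h'\to1$.

Expand $\prod_i\{1+Hb_s(u_i)\}$. The term containing all $n$ factors has integral at least $cH^ns^k$, which tends to infinity. By \eqref{eq:finner}, a term with $t<n$ factors has integral at most $CH^ts^{\min(t,k)}=o(H^ns^k)$. So $\Pi^n_h$ gives mass tending to one to the set of $\theta\in K$ at which every $u_i(\theta)$ is within $2s$ of $U^*$. These compact sets decrease to the set where every $u_i(\theta)$ belongs to $U^*$. On that set $u_i(\theta)=u_i(\theta^*)$ for all $i$, because $F_\theta$ is strictly increasing, and hence $\theta=\theta^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tanh}]
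Put $\lambda=n\varepsilon$. By \eqref{eq:tilt}, $d\Pi^n_h/d\Pi^n$ has mean one and values in some interval $[x,xe^\lambda]$. By convexity, the distance is at most $(1-x)(xe^\lambda-1)/(xe^\lambda-x)$. The maximum, at $x=e^{-\lambda/2}$, is $\tanh(\lambda/4)$.

In a location model, let $b:\R\to[0,1]$ be smooth with period one, and take $a(u)=b(-NG^{-1}(u))$. Then $S_a(\theta)=n^{-1}\sum_ib(N\theta-Ny(x_i))$. By Dirichlet's simultaneous approximation theorem, there are integers $N\to\infty$ along which the distance of every $Ny(x_i)$ from $\mathbb Z$ tends to zero. Along them, $S_a(\theta)-b(N\theta)\to0$ uniformly. By the Riemann--Lebesgue lemma, $N\theta$ modulo one is asymptotically uniform under $\Pi^n$. So $\|\Pi^n_h-\Pi^n\|_{\mathrm{TV}}$ tends to the distance between the uniform law on $[0,1]$ and the law with density proportional to $e^{\lambda b}$. As $b$ approaches the indicator of an interval of length $1/(1+e^{\lambda/2})$, this distance tends to $\tanh(\lambda/4)$.
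\end{proof}

\subsection*{Auxiliary results for Section~\ref{sec:asym}}
Assumptions~\ref{as:lik} and~\ref{as:geom} are in force from now on. We take $n$ large and work on events of probability tending to one, which never depend on the distortion. Constants $C,c>0$ and $o(1)$ terms may depend on fixed auxiliary parameters. They are uniform over the functions, frequencies and cubes considered. The spectrum of a function is the support of its Fourier transform. We write $\E_Q$ for the average over a cube $Q$, and $\rho_0=n^{-1/2}\log n$.

The variables $U_i=F_{\theta_0}(X_i)$ are uniform. Define
\[
\phi(u,\theta)=F_\theta(F_{\theta_0}^{-1}(u)),\qquad\phi_i=\phi(U_i,\cdot),\qquad v(u,\theta)=\nabla\phi(u,\theta),\qquad v(u)=v(u,\theta_0).
\]
The curve $v$ is analytic and $v'(U_1)$ is the score. Since $I$ is non-singular, $e\cdot v\not\equiv0$ for $e\ne0$. By analyticity, the Wronskian of $e_1\cdot v$ and $e_2\cdot v$ is not identically zero when $e_1,e_2$ are linearly independent. In particular, $v\wedge v'$ has isolated zeros.

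Fix a finite union $\cK\subset(0,1)$ of disjoint compact intervals on which $v\wedge v'\ne0$. Its measure may be taken arbitrarily close to one. Let $V_u$ be the plane spanned by $v(u)$ and $v'(u)$, let $P_u$ be the orthogonal projection on it, and put
\[
T[b](\theta)=\frac1n\sum_{i:\,U_i\in\cK}b(\phi_i(\theta)).
\]

With probability tending to one, the following bounds hold for all intervals $J\subset(0,1)$ and, in the second line, for all $J\subset\cK$, $\theta\in D_n$ and $|\zeta|\le n^3$:
\begin{align}
\big|\#\{i:U_i\in J\}-n|J|\big|&\le(1+\sqrt{n|J|})\log^2n,\label{eq:count}\\
\Big|\sum_{U_i\in J}e^{\mathrm i\zeta\phi_i(\theta)}-n\int_Je^{\mathrm i\zeta\phi(u,\theta)}du\Big|&\le(1+\sqrt{n|J|})\log^2n.\label{eq:expsum}
\end{align}
To see this, apply Bernstein's inequality and a union bound with the endpoints of $J$ on a grid of mesh about $1/n$, and with $\theta,\zeta$ on grids of mesh $n^{-5}$. Rounding to these grids changes the left-hand sides by $O(\log n)$.

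If $U_i\in\cK$, some partial derivative of $\phi_i$ is bounded away from zero on $D_n$. Integrating by parts in that coordinate shows that, for a bounded $b$ with primitive $\tilde b$ and a cube $Q\subseteq D_n$ of side $\rho$,
\begin{equation}
\label{eq:mean}
|\E_QT[b]|\le C\|\tilde b\|_\infty/\rho .
\end{equation}
For the same reason, the law of $\phi_i$ under $\mu_n$ has density at most $C/\rho_0$. It is supported within $C\rho_0$ of $U_i$, so \eqref{eq:count} gives
\begin{equation}
\label{eq:positive}
\int T[b]\,d\mu_n\le C\int b\qquad\text{for }b\ge0 .
\end{equation}

The first lemma shows that rapid oscillations at different observations are nearly uncorrelated. Put $c_0=\min(\kappa,1)/40$.

\begin{lemma}
\label{lem:pairs}
Fix $A>0$. Let $Q\subseteq D_n$ be a cube of side $\rho$. Let $b:\R\to[-A,A]$ be Borel, with a primitive satisfying $\|\tilde b\|_\infty\le A\rho n^{-1/4}$. Then $\E_Q[S_b^2]$ and $\E_Q[T[b]^2]$ are at most $Cn^{-c_0}$.
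\end{lemma}
\begin{proof}
Call $(i,j)$ good if $|v(U_i)\wedge v(U_j)|\ge n^{-1/20}$. By Markov's inequality, the other pairs form a fraction at most $n^{-c_0}$ of all pairs, with probability tending to one. For a good pair, $|\nabla\phi_i\wedge\nabla\phi_j|\ge n^{-1/20}/2$ on the doubled cube $2Q$. There the vector field
\[
Z=\frac{|\nabla\phi_j|^2\nabla\phi_i-(\nabla\phi_i\cdot\nabla\phi_j)\nabla\phi_j}{|\nabla\phi_i\wedge\nabla\phi_j|^2}
\]
satisfies $Z\cdot\nabla\phi_i=1$, $Z\cdot\nabla\phi_j=0$ and $|Z|+|\operatorname{div}Z|\le Cn^{1/5}$.

Choose a smooth $\omega$ with $\mathbf 1_Q\le\omega\le\mathbf 1_{2Q}$ and $|\nabla\omega|\le C/\rho$. If $b$ is smooth, then $b(\phi_i)b(\phi_j)=Z\cdot\nabla\{\tilde b(\phi_i)b(\phi_j)\}$, so
\[
\Big|\int b(\phi_i)b(\phi_j)\,\omega\Big|\le A\|\tilde b\|_\infty\int|\operatorname{div}(\omega Z)|\le Cn^{-1/20}|Q|.
\]
The bound extends to Borel $b$ by mollification, because $\phi_i$ and $\phi_j$ are submersions. Now expand $\int S_b^2\omega$ or $\int T[b]^2\omega$, and bound the remaining pairs trivially.
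\end{proof}

The second lemma expresses the transversality of the planes $V_u$. The device of using many points with a small exponent is taken from \cite{bdg}.

\begin{lemma}
\label{lem:bl}
There is an integer $m\ge k$ such that, with $\nu=k/(2m)$, the following holds. For each $d_0>0$ there is $C_0$ such that, for all $u_1,\dots,u_m\in\cK$ at mutual distances at least $d_0$ and all $q_j\ge0$,
\begin{equation}
\label{eq:bl}
\int_{\R^k}\prod_{j=1}^mq_j(P_{u_j}t)^\nu\,dt\le C_0\prod_{j=1}^m\Big(\int_{V_{u_j}}q_j\Big)^\nu .
\end{equation}
\end{lemma}
\begin{proof}
For linear surjections $L_j:\R^k\to\R^2$, consider the best constant in the Brascamp--Lieb inequality $\int\prod_j(q_j\circ L_j)^\nu\le C\prod_j(\int q_j)^\nu$. It is finite if and only if $2m\nu=k$ and $\dim E\le\nu\sum_j\dim L_jE$ for every subspace $E$ \citep{bcct}. It is bounded on a neighbourhood of any $(L_j)$ at which it is finite \citep[Theorem~1.1]{bbfl}.

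Take $L_jt=(v(u_j)\cdot t,v'(u_j)\cdot t)$. This is $P_{u_j}$ followed by an isomorphism whose determinant is bounded above and below. By compactness, it suffices to check the dimension condition for distinct $u_j\in\cK$.

The functions $e\cdot v$ and their Wronskians lie in a finite-dimensional space of analytic functions. Its non-zero elements have at most $z_0\ge1$ zeros in $\cK$, for some $z_0$. Otherwise, by Rolle's theorem, a limit of normalised elements would have a zero of infinite order. Take $m=3kz_0$.

For $E=\R^k$ the condition is an equality. If $2\le\dim E<k$, then $\dim L_jE=2$ for at least $m-z_0$ indices, and $2\nu(m-z_0)\ge k-1$. If $\dim E=1$ and $k\ge3$, then $\dim L_jE=1$ for at least $m-z_0$ indices, and $\nu(m-z_0)\ge1$. If $\dim E=1$ and $k=2$, every $L_j$ is invertible and $\nu m=1$.
\end{proof}

The third lemma is a variant of the multilinear restriction estimate of \citet[Theorem~1.3]{bbfl}. We prove the form that we need by induction on scales, in the manner of \cite{guth} and \cite{bejenaru}.

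\begin{lemma}
\label{lem:multi}
Given $C_0$ and $\eta>0$, there are $\delta\in(0,1)$ and $C$ with the following property. Suppose that $u_1,\dots,u_m$ satisfy \eqref{eq:bl}. Let $\Phi_j$ be Schwartz functions on $\R^k$ with spectra $\Gamma_j\subseteq\{|\zeta|\le N\}$, $N\ge1$, such that
\begin{equation}
\label{eq:flat}
\dist(\zeta-\zeta',V_{u_j})\le\delta|\zeta-\zeta'|+1\qquad\text{for }\zeta,\zeta'\in\Gamma_j .
\end{equation}
Then $\int\prod_j|\Phi_j|^{2\nu}\le CN^\eta\prod_j\|\Phi_j\|_2^{2\nu}$.
\end{lemma}
\begin{proof}
Convolving $(1+|t|)^{-k-1}$ with a suitable non-negative Schwartz function gives $w(t)\asymp(1+|t|)^{-k-1}$ with spectrum in the unit ball. Put $w_r=r^{-k}w(\cdot/r)$, so that $w_r*w_R\le Cw_R$ for $r\le R$. Define
\[
H_j^r=|\Phi_j|^2*w_r,\qquad\mathcal I(r)=\int\prod_j(H_j^r)^\nu ,
\]
and write $P_j=P_{u_j}$.

Let $r\le\delta$ and $R=r/\delta$. By \eqref{eq:flat}, the spectrum of $H_j^r$ lies in $\{|P_j\zeta|\le1/r,\ |P_j^\perp\zeta|\le2/R\}$. Hence $H^r_j=H^r_j*\Psi_j$ for a kernel satisfying
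\[
|\Psi_j(t)|\le Cr^{-2}R^{2-k}(1+|P_jt|/r)^{-k-4}(1+|P_j^\perp t|/R)^{-k-4}.
\]
For $|t-z|\le R$ it follows that $H_j^r(t)\le q_j(P_jt)$, where
\[
q_j(y)=CR^2\int H_j^r(x)\,r^{-2}(1+|y-P_jx|/r)^{-3}\,w_R(z-x)\,dx .
\]
Moreover $\int q_j\le CR^2(H_j^r*w_R)(z)\le CR^2H_j^R(z)$. Since $2m\nu=k$, \eqref{eq:bl} gives
\[
\int_{|t-z|\le R}\prod_jH_j^r(t)^\nu\,dt\le CC_0R^k\prod_jH_j^R(z)^\nu .
\]
Integrating in $z$, we obtain $\mathcal I(r)\le C_1\mathcal I(r/\delta)$, with $C_1$ independent of $\delta$.

Choose $\delta$ so that $C_1\le\delta^{-\eta}$. The spectrum of $|\Phi_j|^2$ lies in the ball of radius $2N$, so $|\Phi_j|^2\le CH_j^{1/N}$. Iterating from $1/N$ yields $\int\prod_j|\Phi_j|^{2\nu}\le CN^\eta\mathcal I(r)$ for some $r\in(\delta,1]$. Finally, since $k/2\ge1$, the inequalities of H\"older and Young give $\mathcal I(r)\le\prod_j\|H_j^r\|_{k/2}^\nu\le C\prod_j\|\Phi_j\|_2^{2\nu}$.
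\end{proof}

The last lemma gives the exponent $k/2$ for a single band of frequencies.

\begin{lemma}
\label{lem:band}
Fix $A,\beta>0$ and $\eta\in(0,1/4]$. Let $\xi\ge n^{1-\eta}$, and let the real continuous function $b\in L^2(\R)$ have $\|b\|_\infty\le A$ and spectrum in $\{\xi\le|\zeta|\le2n^\eta\xi\}$. Then
\[
\mu_n(|T[b]|>\beta)\le Cn^{-k/2+4k\eta}\big(\mathbf 1\{\xi\le n^2\}+\|b\|_2^2\big).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: blocks.} Put $d_0=\beta/(24Am)$. Take $C_0$ from Lemma~\ref{lem:bl}, and then $\delta$ from Lemma~\ref{lem:multi}. Split $\cK$ into finitely many intervals $B$, called blocks, with midpoints $u_B$ and lengths at most $d_0$. For $u,u'\in B$, $\theta\in D_n$ and $\sigma,\sigma'\in\R$, write
\[
z=\sigma v(u,\theta)-\sigma'v(u',\theta)=(\sigma-\sigma')v(u,\theta)+\sigma'(u-u')\bar v,
\]
where $\bar v$ is an average of $\partial_uv(\cdot,\theta)$ over points of $B$. If the blocks are short and $n$ is large, the pair $(v(u,\theta),\bar v)$ is as close as we wish to $(v(u_B),v'(u_B))$. The latter vectors are linearly independent, uniformly on $\cK$. We can therefore fix the blocks so that
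\begin{equation}
\label{eq:cone}
|z|\ge c|\sigma'|\,|u-u'|,\qquad\dist(z,V_{u_B})\le\delta|z| .
\end{equation}

\emph{Step 2: linearisation.} Put $s=\max(\xi^{-1/2},1/n)$ and $r_0=n^{-2\eta}/(\xi s)$, so that $r_0\le\min(s,\rho_0)$. Split each block into intervals $J$ with lengths in $[s/2,s]$ and midpoints $u_J$. Split $D_n$ into equal cubes $Q$ of side $r\in[r_0/2,r_0]$. Fix such a cube, with centre $\theta_Q$, and define
\[
v_J=v(u_J,\theta_Q),\qquad\psi_J(y)=\frac1n\sum_{U_i\in J}b(\phi_i(\theta_Q)+y),\qquad\Lambda_B(t)=\sum_{J\subset B}\psi_J(rv_J\cdot t).
\]
For $t\in[-\frac12,\frac12]^k$ and $U_i\in J$, we have $\phi_i(\theta_Q+rt)=\phi_i(\theta_Q)+rv_J\cdot t+O(rs)$. The bound on the spectrum gives $\|b'\|_\infty\le Cn^\eta\xi$. Therefore
\[
T[b](\theta_Q+rt)=\sum_B\Lambda_B(t)+O(n^{-\eta}).
\]

\emph{Step 3: a large value involves separated blocks.} By \eqref{eq:count}, $|\Lambda_B|\le2A|B|$. If $|T[b](\theta_Q+rt)|>\beta$, the blocks with $|\Lambda_B(t)|>\beta|B|/4$ thus have total length at least $\beta/(8A)=3md_0$. The blocks whose midpoints are within $d_0$ of a given point have total length at most $3d_0$. So we can select $m$ of the former blocks with midpoints at mutual distances at least $d_0$.

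Fix a Schwartz function $\omega$ with $|\omega|\ge1$ on $[-\frac12,\frac12]^k$ and spectrum in the ball of radius $1/4$. Put $\Phi_B=\omega\Lambda_B$. The spectrum of the summand of $\Phi_B$ indexed by $J$ lies within $1/4$ of
\[
\{\sigma v_J:r\xi\le|\sigma|\le2n^\eta r\xi\}.
\]
By the second part of \eqref{eq:cone}, $\Phi_B$ satisfies \eqref{eq:flat} for the plane $V_{u_B}$, and we may take $N=n$. By the first part, two summands can have overlapping spectra only if $|u_J-u_{J'}|\le C/(r\xi)\le Cn^{2\eta}s$. Plancherel's theorem gives
\[
\|\Phi_B\|_2^2\le Cn^{2\eta}W_Q,\qquad W_Q=\sum_J\int\frac{\psi_J(ry)^2}{1+y^2}\,dy .
\]
Apply Markov's inequality and Lemma~\ref{lem:multi} to each of the finitely many separated $m$-tuples of blocks. This yields
\begin{equation}
\label{eq:local}
\E_Q\mathbf 1\{|T[b]|>\beta\}\le Cn^\eta(n^{2\eta}W_Q)^{k/2}.
\end{equation}

\emph{Step 4: the case $\xi\le n^2$.} Here $s=\xi^{-1/2}$ and $r\asymp n^{-2\eta}s$. The map $b\mapsto\psi_J$ is a Fourier multiplier with symbol $n^{-1}\sum_{U_i\in J}e^{\mathrm i\zeta\phi_i(\theta_Q)}$, of modulus at most one. The integral in \eqref{eq:expsum} is $O(1/|\zeta|)$, by integration by parts. Since $ns\ge1$, the symbol is at most $Cn^\eta(s/n)^{1/2}$ in modulus for $\xi/2\le|\zeta|\le n^3$.

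Let $Y$ be an interval of length $s$. The values of $\psi_J$ on $Y$ depend only on those of $b$ on an interval of length $Cs$. We may therefore replace $b$ by $b\omega_0$, where $\omega_0$ is a smooth bump of scale $s$ equal to one on that interval. Write $\omega_0=\omega_1+\omega_2$, where $\omega_1$ retains the frequencies $|\zeta|\le\xi/2$. Then $\|\omega_1\|_2^2\le Cs$ and $\|\omega_2\|_2^2\le Cs(s\xi)^{-10}\le Csn^{-2}$. The spectrum of $b\omega_1$ lies in $\{\xi/2\le|\zeta|\le n^3\}$, so
\[
\int_Y\psi_J^2\le Cs\,(n^{2\eta}s/n+n^{-2})\le Cn^{2\eta}s^2/n .
\]
There are at most $2/s$ intervals $J$, whence $W_Q\le C(rs)^{-1}n^{2\eta}s^2/n\le Cn^{4\eta-1}$. The claim follows from \eqref{eq:local}.

\emph{Step 5: the case $\xi>n^2$.} Now $s=1/n$, and each $J$ contains at most $3\log^2n$ of the $U_i$. For $\theta\in Q$ we have $\phi_i(\theta)-\phi_i(\theta_Q)=O(r)$, and a bounded shift of $y$ changes $1+y^2$ by a bounded factor. The Cauchy--Schwarz inequality thus gives, for every $\theta\in Q$,
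\[
W_Q\le\frac{C\log^2n}{n}\int T[b^2(\cdot+ry)](\theta)\,\frac{dy}{1+y^2}.
\]
So $W_Q\le Cn^{-1}\log^2n$ for each $Q$. By \eqref{eq:positive}, the average of $W_Q$ over the cubes is at most $C\|b\|_2^2n^{-1}\log^2n$. Since $k\ge2$, the average of $W_Q^{k/2}$ is at most $C\|b\|_2^2(n^{-1}\log^2n)^{k/2}$, and \eqref{eq:local} again gives the claim.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:asym}}
\begin{proof}[Proof of Theorem~\ref{thm:volume}]
Extend $a\in\mathcal A$ by zero to $\R$.

\emph{Step 1: the second moment.} Split $(0,1)$ into $\lceil n^{3/4}\rceil$ equal intervals, and let $a^\circ$ equal the average of $a$ on each of them. Then $a-a^\circ$ has a primitive bounded by $n^{-3/4}$, so Lemma~\ref{lem:pairs} gives $\int S_{a-a^\circ}^2d\mu_n\le Cn^{-c_0}$. The preimages of these intervals under $\phi(\cdot,\theta)$ also partition $(0,1)$ into intervals. By \eqref{eq:count} and the Cauchy--Schwarz inequality, for $\theta\in D_n$,
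\[
\Big|S_{a^\circ}(\theta)-\int a\Big|\le Cn^{-1/8}\log^2n+\|f_\theta-f_{\theta_0}\|_1\le Cn^{-1/8}\log^2n.
\]
This proves the first bound.

\emph{Step 2: frequency bands.} Choose $\cK$ with $|\cK|>1-\gamma/4$. Let $\chi$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Set
\[
A=2\|\chi\|_1,\quad\eta=\frac{\gamma}{5k},\quad L=\Big\lceil\frac k{c_0}\Big\rceil,\quad\beta'=\frac{\gamma}{9L},\quad\beta=\frac{\eta\beta'}{8(1+A)} .
\]
Let $a^\xi$ be the convolution of $a$ with $\xi\chi(\xi\,\cdot)$. It is bounded by $A/2$ and is $C\xi$-Lipschitz. The remainder $a-a^\xi$ has a primitive bounded by $C/\xi$, because $y\mapsto\mathbf 1\{y>0\}-\int_{-\infty}^y\chi$ is integrable.

For $j\ge0$, put $\xi_j=n^{1-\eta+j\eta}$ and $b_j=a^{\xi_{j+1}}-a^{\xi_j}$. Plancherel's theorem gives $\sum_j\|b_j\|_2^2\le C$, and only boundedly many $\xi_j$ are at most $n^2$. By Lemma~\ref{lem:band}, the set $\mathcal N=\{\theta\in D_n:\sup_j|T[b_j](\theta)|>\beta\}$ satisfies
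\begin{equation}
\label{eq:N}
\mu_n(\mathcal N)\le Cn^{-k/2+4\gamma/5}.
\end{equation}

The low frequencies contribute a constant: uniformly on $D_n$,
\begin{equation}
\label{eq:low}
T[a^{\xi_0}](\theta)=\int_\cK a^{\xi_0}(\phi(u,\theta))\,du+o(1)=\int_\cK a+o(1).
\end{equation}
For the first equality, split $\cK$ into intervals of length of order $n^{-1+\eta/2}$. On each of them the integrand varies by $o(1)$, and \eqref{eq:count} gives the count up to a factor $1+o(1)$. For the second, change variables, using that $\phi(\cdot,\theta)$ tends to the identity in $C^1(\cK)$, and note that $\int_\cK(a-a^{\xi_0})=O(1/\xi_0)$.

\emph{Step 3: a martingale with small increments.} For $l\ge0$, split $D_n$ into cubes of side $\rho_l=\rho_0n^{-l}$, said to have level $l$. Let $\E_l$ be conditional expectation under $\mu_n$ given this partition, and put $M_l=\E_lT[a]$. Then $M_l\to T[a]$ almost everywhere. By \eqref{eq:mean} and \eqref{eq:low}, $M_0=\int_\cK a+o(1)$.

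Let $\mathcal N^*=\{\sup_l\E_l\mathbf 1_{\mathcal N}>\beta\}$. Doob's inequality gives $\mu_n(\mathcal N^*)\le\mu_n(\mathcal N)/\beta$. Outside $\mathcal N^*$ we have $|\E_lT[b_j]|\le(1+A)\beta$ for all $j$ and $l$.

Given $l$, let $j_-$ be the largest $j$ with $\xi_j\le n^{-1/4}/\rho_l$, or zero if there is none. Let $j_+$ be the smallest $j$ with $\xi_j\ge n^{1/4}/\rho_{l+1}$. Then $j_+-j_-\le2/\eta$, and
\[
a=a^{\xi_{j_-}}+\sum_{j_-\le j<j_+}b_j+(a-a^{\xi_{j_+}}).
\]
The function $T[a^{\xi_{j_-}}]$ varies by $o(1)$ on cubes of level $l$, by the Lipschitz bound or by \eqref{eq:low}. By \eqref{eq:mean}, $T[a-a^{\xi_{j_+}}]$ has averages $o(1)$ on cubes of level $l+1$. Both estimates are uniform in $l$. Hence, outside $\mathcal N^*$,
\begin{equation}
\label{eq:incr}
\sup_l|M_{l+1}-M_l|\le4(1+A)\beta/\eta+o(1)\le\beta' .
\end{equation}

\emph{Step 4: small increments rarely accumulate.} Let $Q$ have level $l$, and put $\xi=n^{1/4}/\rho_l$. The function $T[a^\xi]$ varies by $O(n^{-3/4})$ on cubes of level $l+1$, and Lemma~\ref{lem:pairs} applies to $a-a^\xi$ on $Q$. Therefore
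\begin{equation}
\label{eq:bmo}
\E_Q\big[(T[a]-M_{l+1})^2\big]\le Cn^{-c_0}.
\end{equation}
Define stopping times by $l_0=0$ and $l_{j+1}=\inf\{l>l_j:|M_l-M_{l_j+1}|>\beta'\}$. The set $\{l_j=l\}$ is a union of cubes of level $l$. On each of them, Doob's inequality and \eqref{eq:bmo} bound the conditional probability of $\{l_{j+1}<\infty\}$ by $Cn^{-c_0}$. Thus $\mu_n(l_L<\infty)\le Cn^{-c_0L}\le Cn^{-k}$.

Outside $\mathcal N^*\cup\{l_L<\infty\}$, \eqref{eq:incr} shows that the martingale moves by at most $3\beta'$ between consecutive finite stopping times, and by at most $2\beta'$ after the last one. Almost everywhere on this set, $|T[a]-M_0|\le3L\beta'=\gamma/3$. Both $S_a-T[a]$ and $\int a-\int_\cK a$ lie in $[0,\gamma/4]$, so $|\bar S_a|\le\gamma/3+\gamma/4+o(1)<\gamma$ there. The second bound now follows from \eqref{eq:N}.
\end{proof}

In the remaining proofs $\lambda=n\varepsilon_n$, and $h$ ranges over $\cR(\varepsilon_n)$. Assumption~\ref{as:lik} gives $\int e^{-\ell_n}d\Pi\asymp n^{-k/2}$. Hence the posterior density $\pi_n$ satisfies
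\begin{equation}
\label{eq:dens}
\pi_n(\theta)\asymp n^{k/2}\exp\{-(1+o(1))\,n\|\theta-\hat\theta_n\|_I^2/2\}
\end{equation}
uniformly on any ball about $\theta_0$ whose radius tends to zero. For $x_n\to\infty$ with $x_n=o(n)$, the same assumption gives
\begin{equation}
\label{eq:tail}
\Pi^n(\theta:n\|\theta-\hat\theta_n\|_I^2>2x_n)\le e^{-(1-o(1))x_n}.
\end{equation}
In particular,
\begin{equation}
\label{eq:compare}
\Pi^n(D_n^c)\le e^{-c\log^2n},\qquad\Pi^n\le C(\log n)^k\mu_n\ \text{ on }D_n .
\end{equation}
Together with Theorem~\ref{thm:volume}, this yields
\begin{equation}
\label{eq:postvar}
\sup_{a\in\mathcal A}\E_{\Pi^n}[\bar S_a^2]\le n^{-c_0/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For (i), let $\lambda\le c_1\log n$ with $c_1<k/2$. Splitting according to whether $|\bar S_a|\le\gamma$, we obtain from Theorem~\ref{thm:volume}, \eqref{eq:compare} and \eqref{eq:postvar} that
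\begin{align*}
\|\Pi^n_h-\Pi^n\|_{\mathrm{TV}}\le\int|e^{\lambda\bar S_a}-1|\,d\Pi^n
&\le\lambda e^{\gamma\lambda}\E_{\Pi^n}|\bar S_a|+e^\lambda\,\Pi^n(|\bar S_a|>\gamma)\\
&\le C(\log n)^k\big(n^{c_1\gamma-c_0/4}+n^{c_1-k/2+\gamma}\big).
\end{align*}
Both exponents are negative for small $\gamma$.

For (ii), we may assume $\varepsilon_n\to0$, since the classes are nested. By \eqref{eq:dens}, the ball of radius $1/n$ about $\hat\theta_n$ has $\Pi^n$-probability $O(n^{-k/2})$. The claim follows from Theorem~\ref{thm:ellipsoid}(ii), which is proved next.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ellipsoid}]
Put $t_n=nR_n^2/2=\lambda-(k/2)\log n$. Then $\lambda+\log n\le Ct_n$ and $t_n=o(n)$. By \eqref{eq:tilt} and \eqref{eq:tail}, for $\tau>0$,
\begin{equation}
\label{eq:crude}
\Pi^n_h(\cE_n(\tau)^c)\le e^\lambda\,\Pi^n(\cE_n(\tau)^c)\le\exp\{\lambda-(\tau^2-o(1))t_n\}.
\end{equation}
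Fix $\tau_0>1$ so large that the right-hand side is at most $1/n$ for $\tau=\tau_0$.

\emph{Part (i).} Passing to subsequences, we may assume that $\lambda/\log n$ either tends to infinity or is bounded. In the first case $\lambda\sim t_n$, and \eqref{eq:crude} suffices. In the second case, Jensen's inequality and \eqref{eq:postvar} give $\int e^{\lambda\bar S_a}d\Pi^n\ge1/2$. Split $\cE_n(\tau)^c$ into the part where $|\bar S_a|\le\gamma$, the part outside $D_n$, and the rest. By Theorem~\ref{thm:volume}, the rest has volume at most $(\log n)^kn^{-k+\gamma}$. Since $e^\lambda n^{-k/2}=e^{t_n}$, \eqref{eq:dens}--\eqref{eq:compare} give
\[
\int_{\cE_n(\tau)^c}e^{\lambda\bar S_a}d\Pi^n\le e^{\gamma\lambda-(\tau^2-o(1))t_n}+e^{\lambda-c\log^2n}+C(\log n)^kn^\gamma e^{-(\tau^2-1-o(1))t_n}.
\]
For small $\gamma$, all three terms tend to zero.

\emph{Part (ii).} Put $s=1/(n\log n)$. Given $\theta^*\in\cE_n(\tau)$, choose a smooth $a\in\mathcal A$ equal to one within distance $s$ of the points $\phi_j(\theta^*)$ and to zero beyond distance $2s$. Since $\nabla F_\theta$ is bounded, $S_a=1$ on a ball of radius $cs$ about $\theta^*$. By \eqref{eq:dens},
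\begin{equation}
\label{eq:spike}
\int_{|\theta-\theta^*|\le1/n}e^{\lambda S_a}d\Pi^n\ge ce^\lambda s^kn^{k/2}e^{-(\tau^2+o(1))t_n}=e^{(1-\tau^2-o(1))t_n}.
\end{equation}

We claim that $S_a(\theta)=o_P(1)$, uniformly over $\theta^*\in\cE_n(\tau)$ and $\theta\in\cE_n(\tau_0)$ with $|\theta-\theta^*|>1/n$. Both points lie within $CR_n$ of $\theta_0$. An index $i$ contributes to $S_a(\theta)$ only if $|\phi_i(\theta)-\phi_j(\theta^*)|\le2s$ for some $j$.

If $j=i$, then $|e\cdot v(U_i)|\le2/\log n+CR_n$, where $e$ is the unit vector along $\theta-\theta^*$. Each function $e\cdot v$ vanishes only on a null set, so compactness of the sphere gives $\sup_eP(|e\cdot v(U_1)|\le x)\to0$ as $x\to0$. Slabs form a Glivenko--Cantelli class. Hence the proportion of such indices is $o_P(1)$, uniformly in $e$.

For $j\ne i$, round $\theta$ and $\theta^*$ to a deterministic grid of mesh $n^{-2}$, and replace $2s$ by $3s$. Fix a pair of grid points within $CR_n$ of $\theta_0$. Given $X_1,\dots,X_{i-1}$, the probability that $\phi_i(\theta)$ is within $3s$ of some $\phi_j(\theta^*)$ with $j<i$ is at most $6ns+\|f_\theta-f_{\theta_0}\|_1=o(1)$. By Azuma's inequality, for each $\gamma>0$, the number of such $i$ exceeds $\gamma n$ with probability at most $e^{-cn}$. Reversing the order of the sample handles $j>i$. A union bound over the polynomially many pairs proves the claim.

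It follows that
\[
\int_{|\theta-\theta^*|>1/n}e^{\lambda S_a}d\Pi^n\le e^{o_P(\lambda)}+e^\lambda\,\Pi^n(\cE_n(\tau_0)^c)\le e^{o_P(t_n)} .
\]
This is negligible compared with \eqref{eq:spike}, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
The function $g$ varies by $O(\rho_0)$ on $D_n$. In the first case the range is therefore at most $C\rho_0\,d_n(\cR(\varepsilon_n))+Ce^\lambda\Pi^n(D_n^c)$, which is $o_P(n^{-1/2})$ by Theorem~\ref{thm:threshold}(i).

In the second case, put $g_n=\{g-g(\hat\theta_n)\}/R_n$. On $\cE_n(\tau_0)$, this function is bounded and equals $\nabla g(\theta_0)\cdot(\theta-\hat\theta_n)/R_n+o(1)$. By \eqref{eq:crude}, the complement of $\cE_n(\tau_0)$ contributes $O(1/(nR_n))=o(1)$ to $\E_{\Pi^n_h}[g_n]$. The extreme values of the linear term on $\cE_n(\tau)$ are $\pm\tau\sigma_g$. Letting $\tau$ approach one from both sides in Theorem~\ref{thm:ellipsoid}, we find that the supremum and infimum of $\E_{\Pi^n_h}[g_n]$ tend in probability to $\sigma_g$ and $-\sigma_g$.
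\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
By \eqref{eq:tilt}, $\varepsilon_n^j\delta_n^{(j)}(a)$ is $\lambda^j$ times the joint cumulant, under $\Pi^n$, of $g$ and $j$ copies of $\bar S_a$. This cumulant is a fixed linear combination of products of central moments. Each non-zero product has one factor involving $g$ and at least one copy of $\bar S_a$. Since $|\bar S_a|\le1$, the Cauchy--Schwarz inequality gives
\[
\varepsilon_n^j|\delta_n^{(j)}(a)|\le C_j\lambda^j\var_{\Pi^n}[g]^{1/2}\E_{\Pi^n}[\bar S_a^2]^{1/2}.
\]
By \eqref{eq:compare} and \eqref{eq:postvar}, the right-hand side is at most $C(\log n)^{j+1}n^{-1/2-c_0/4}$.
\end{proof}

\end{document}
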